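# A Curvature Threshold for Stochastic Optimization with Small Gaussian System Failure Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an implementable algorithm for nonlinear programs in which a system failure probability, taken under a standard normal distribution, must not exceed $q$. Let $\beta=\sqrt{2\log(1/q)}$. Suppose that the performance functions are Lipschitz and $\kappa$-weakly convex in the random vector and satisfy a margin condition. Suppose also that the cost and constraints are Lipschitz and that the cost is bounded below. Then, with high probability, the algorithm finds an approximately stationary design, in the sense of Goldstein, within a polynomial times $\exp((\beta-1/\kappa)_+^2/2)$ evaluations. The work is therefore polynomial in the dimensions and in $\log(1/q)$ when $\kappa\beta\le1$. A lower bound for all randomized algorithms shows that this threshold is sharp and that the exponent is optimal up to a constant factor.

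**Keywords** Stochastic optimization · Rare events · Oracle complexity · Reliability-based optimal design

## 1 Introduction

A structure is usually allowed only a very small chance of failure, and its designer looks for the cheapest way to meet that requirement. With a design vector $x\in\mathbb R^n$, a cost $c$ and a failure probability $p$, the problem reads

$$(\mathbf P)\qquad \min_{x\in\mathbb R^n}\{c(x)\mid p(x)\le q,\ f_j(x)\le0,\ j=1,\dots,J\},\tag{1}$$

where $c,f_1,\dots,f_J$ are continuously differentiable and $0<q\le e^{-2}$.

Uncertainty enters through a standard normal $m$-vector $u$ with distribution $\mathbb P$. Given continuous performance functions $g_1,\dots,g_K$ and nonempty cut sets $\mathbf C_1,\dots,\mathbf C_I\subset\{1,\dots,K\}$, we put

$$G_i=\max_{k\in\mathbf C_i}g_k,\qquad G=\min_{1\le i\le I}G_i,\qquad p(x)=\mathbb P[G(x,u)\le0].\tag{2}$$

Royset and Polak [1, Theorem 3.1 and Proposition 4.1] constructed an algorithm for (**P**) based on sampling directions. They proved that its iterates, if bounded, almost surely accumulate only at stationary points. They assume smooth performance functions, star-shaped component safe domains, a bounded system safe domain, transversal crossings of rays, and negligible ties. Their theorem does not bound the work. Example 2.1 below shows that their estimator can require nearly $1/q$ directions for a single affine performance function.

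The directional calculus has since been extended to unbounded domains, set-valued models and infinite dimensions [2–4]. Other algorithms for nonconvex chance constraints appear in [5–7]. These sample the nominal distribution, so about $1/q$ draws are needed to observe one failure at a feasible design.

Several approaches avoid this cost by changing the problem. Nemirovski and Shapiro [8] obtain sample sizes polynomial in $\log(1/q)$ for conservative approximations of convex constraints. Tong, Subramanyam and Rao [9] replace $p$ by large deviation approximations.

Estimators of $p$ itself are well understood for unions of half-spaces [10], where sensitivities are also available [11]. If every cut set fails on a convex set, then polynomial estimation follows from log-concave integration [12] and the method of Karp, Luby and Madras [13] for unions; see also [14]. For general failure domains, Sinha et al. [15] sample from exponentially tilted distributions, the same ones that we use. The efficiency of such schemes depends on the mixing of Markov chains.

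We determine how much nonconvexity can be tolerated. Let $-\kappa$ be a lower bound on the curvature of the performance functions in $u$, and define

$$\beta=\sqrt{2\log(1/q)},\qquad D=(\beta-1/\kappa)_+,\tag{3}$$

where $z_+=\max\{z,0\}$ and $1/0=\infty$. Theorem 4.1 retains almost sure stationarity of accumulation points of bounded iterates, and adds a bound on the work. Under Lipschitz conditions, a margin condition and a lower bound on the cost, an approximately stationary point is reached within a polynomial times $e^{D^2/2}$ evaluations. Star-shapedness is not required, and ties are permitted. Theorem 5.1 shows that, for large $D$, every algorithm needs a number of evaluations exponential in $D^2$ on the same class.

The critical value $\kappa\beta=1$ is the one at which Breitung's asymptotic formula [16] becomes singular. We know of no earlier result that identifies it as a computational threshold. Nor do we know of a bound for (**P**), polynomial in $m$ and $\log(1/q)$, that covers a general class of nonconvex component failure domains.

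Section 2 constructs an estimator of $p$. Section 3 presents an algorithm model, and Sect. 4 implements it and gives the main theorem. Section 5 contains the lower bounds.

## 2 Failure Probability

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail function. Let $b(z)=\sqrt{2\log(1/z)}$, with $b(0)=\infty$, so that $\beta=b(q)$. An *evaluation* is the computation of $g_1,\dots,g_K$ at one point. The symbol "poly" stands for a polynomial with absolute degree and coefficients.

If $w$ is uniform on the unit sphere of $\mathbb R^d$, then [17, Lemma 2.2]

$$\Pr[w_1\ge\vartheta]\le e^{-d\vartheta^2/2},\qquad 0\le\vartheta<1.\tag{4}$$

We also record that

$$\bar\Phi(\beta-2)\ge\varphi(\beta-1)>qe^{\beta-2}.\tag{5}$$

**Example 2.1** Let $g(x,u)=x-u_1$, $\beta>3$ and $m\ge\beta^4$. By (5), the design $x=\beta-2$ is infeasible. The estimator in [1] averages conditional failure probabilities along $N$ uniform directions. A direction with $w_1\le x/(\sqrt m+\beta)$ contributes at most $\mathbb P[\|u\|\ge\sqrt m+\beta]\le q$. By (4), the remaining directions have probability at most $e^{-(\beta-3)^2/2}$. Hence, for $N\le\frac12e^{(\beta-3)^2/2}=q^{-1+o(1)}$, the design is declared feasible with probability at least $1/2$.

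Our estimator relies on two assumptions, stated for a set $S\subset\mathbb R^n$.

**Assumption 2.1** There are known constants $M\ge1$ and $\kappa\ge0$ such that, for all $x\in S$ and all $k$, the function $g_k(x,\cdot)$ is $M$-Lipschitz and $g_k(x,\cdot)+\kappa\|\cdot\|^2/2$ is convex.

**Assumption 2.2** For all $x\in S$, all $i$ and all $s\ge0$,

$$b\big(\mathbb P[G_i(x,u)\le s]\big)\ge b\big(\max\{p(x),q\}\big)-s.$$

The convexity requirement holds whenever $\nabla_ug_k(x,\cdot)$ is $\kappa$-Lipschitz. Assumption 2.2 is the margin condition. It says that an extra safety margin $s$ lowers the reliability index $b$ by at most $s$. A condition that fixes the scale is necessary, since multiplying the $g_k$ by a small constant reduces $\kappa$ without changing $p$. We give two geometric criteria.

**Proposition 2.1** *Assumption 2.2 holds at $x$ under either of the following conditions.*

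(a) *For each $i$ there is a unit vector $\xi_i$ such that $g_k(x,u+s\xi_i)\le g_k(x,u)-s$ for all $k\in\mathbf C_i$, $u\in\mathbb R^m$ and $s\ge0$.*

(b) *We have $m\ge3$, and for each unit vector $w$ there is $\rho(w)\in(0,\infty)$ such that $G(x,tw)\ge\sqrt3\,(\rho(w)-t)$ for $0\le t\le\rho(w)$ and $G(x,tw)<0$ for $t>\rho(w)$.*

*Proof* In case (a), fix $i$, write $u=v+t\xi_i$ with $v\perp\xi_i$, and put $\tilde G=G_i(x,\cdot)$ and $\nu=1$. Let $\rho(v)$ be the unique root of $\tilde G$ in $t$. In case (b), write $u=tw$ and put $\tilde G=G(x,\cdot)$ and $\nu=\sqrt3$. In both cases $t$ is independent of $\rho$, we have $\{\tilde G\le0\}=\{t\ge\rho\}$, and $\tilde G\ge\nu(\rho-t)$ for $t\le\rho$.

Let $f=e^{-U}$ be the density of $t$. We claim that $\mathcal M(z)=E[e^{zU'(t)}]\le e^{\nu^2z^2/2}$ for $z\ge0$. This is an equality in case (a). In case (b), $U'(t)=t-(m-1)/t$ is increasing and $U''$ is decreasing. Integration by parts and Chebyshev's association inequality give

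$$\mathcal M'(z)=zE[U''e^{zU'}]\le zE[U'']\,\mathcal M(z).$$

Since $E[U'']=1+(m-1)/(m-2)\le3$, the claim follows.

Put $P(s)=\mathbb P[t\ge\rho-s]>0$. The density $f$, extended by zero if necessary, is bounded and continuous on $\mathbb R$. Therefore

$$P'(s)=E[f(\rho-s)]=E\big[U'(t)1_{\{t\ge\rho-s\}}\big].$$

Jensen's inequality, applied conditionally on $\{t\ge\rho-s\}$, gives $\exp(zP'/P)\le e^{\nu^2z^2/2}/P$. Optimizing over $z>0$ yields

$$P'(s)\le\nu P(s)\,b(P(s)).\tag{6}$$

Thus $b(P(s))$ has derivative at least $-\nu$ wherever it is positive, and so $b(P(s))\ge b(P(0))-\nu s$ for $s\ge0$. The result follows because $\mathbb P[G_i\le s]\le P(s/\nu)$ and $P(0)\le p(x)$. □

Condition (a) asks that each cut set have a direction, such as that of an increasing load, along which all its members deteriorate. The algorithm need not know these directions.

Condition (b) is a quantitative form of the hypotheses in [1]. If $m\ge3$, those hypotheses imply (b) on any compact set of designs, after the $g_k$ are multiplied by a constant. Indeed, near a boundary point of the safe domain, $G$ is a min-max of active performance functions, and their radial derivatives are negative and bounded away from zero. Hence $G(x,tw)/(\rho-t)$ has a positive lower bound near such a point. Elsewhere in the safe domain it is positive and continuous, and compactness gives a uniform bound. The constants $M$ and $\kappa$ always refer to the rescaled functions.

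We now fix $x$ and tilt $\mathbb P$ toward failure as far as log-concavity allows. Let

$$\lambda=(1-\beta^{-2})\min\{\beta,1/\kappa\}.\tag{7}$$

Put $W_i(u)=\lambda G_i(x,u)_+$ and $Z_i=\int e^{-W_i}d\mathbb P$. For $t\in[0,1]$, let $\pi_{i,t}$ be the probability distribution proportional to $e^{-tW_i}d\mathbb P$. Let $\mathcal E_i$ be the set of $u$ for which $i$ is the smallest index with $G_i(x,u)\le0$. These sets partition the failure domain, and $W_i=0$ on $\mathcal E_i$. Hence

$$p(x)=\sum_{i=1}^IZ_i\,\pi_{i,1}(\mathcal E_i).\tag{8}$$

A distribution is $\alpha$-strongly log-concave if its negative log-density, minus $\alpha\|\cdot\|^2/2$, is convex.

**Proposition 2.2** *If Assumption 2.1 holds at $x$, then every $\pi_{i,t}$ is $\beta^{-2}$-strongly log-concave. If Assumption 2.2 also holds at $x$, then*

$$Z_i\le10\,\beta\,e^{D^2/2}\max\{p(x),q\}.\tag{9}$$

*Proof* The function $G_i(x,\cdot)_++\kappa\|\cdot\|^2/2$ is a maximum of convex functions. Since $1-t\lambda\kappa\ge\beta^{-2}$, the first assertion follows.

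Let $\bar p=\max\{p(x),q\}$ and $\bar b=b(\bar p)\le\beta$. Assumption 2.2 gives $\mathbb P[G_i\le s]\le e^{-(\bar b-s)^2/2}$ for $0\le s\le\bar b$. Since $Z_i=\int_0^\infty\lambda e^{-\lambda s}\,\mathbb P[G_i\le s]\,ds$, we obtain

$$\frac{Z_i}{\bar p}\le\lambda\int_0^{\bar b}e^{(\bar b-\lambda)s-s^2/2}ds+e^{(\bar b-\lambda)\bar b-\bar b^2/2}\le(1+\sqrt{2\pi}\,\lambda)\,e^{(\beta-\lambda)^2/2}.$$

In the last step we replaced $\bar b-\lambda$ by $\beta-\lambda$ and completed the square. Finally, $0\le\beta-\lambda\le D+1/\beta$, $D\le\beta$ and $\beta\ge2$. Thus $(\beta-\lambda)^2/2\le D^2/2+9/8$, which gives (9). □

The estimator combines path sampling [19] for the $Z_i$, the union method [13], and the stopping rule of [20].

**Estimator of $\max\{p(x),q/2\}$**

*Data* $x$ and $a,\delta\in(0,1]$. Put $V=M^2\beta^4$, $N=\lceil32Va^{-2}\log(8I/\delta)\rceil$ and $T=\lceil12a^{-2}\log(8/\delta)\rceil$.

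*Step 1* For each $i$, draw independent $u_j\sim\pi_{i,j/N}$, $j=1,\dots,N$, and set $\hat Z_i=\exp(-\sum_jW_i(u_j)/N)$. Set $\hat Z=\sum_i\hat Z_i$.

*Step 2* Perform independent trials. A trial selects $i$ with probability $\hat Z_i/\hat Z$, draws $u\sim\pi_{i,1}$, and is a hit if $u\in\mathcal E_i$. Let $\tau\le\infty$ be the index of the $T$th hit. Stop after $\min\{\tau,\lceil2\hat ZT/q\rceil\}$ trials.

*Step 3* Return $\hat p=\max\{\hat ZT/\tau,\ q/2\}$. This equals $q/2$ if the $T$th hit has not occurred.

The $j$th draw of the whole run is produced by Proposition 7.1 (see Appendix), with total variation error $\delta/(8j^2)$. We also allow the *untilted* version $\lambda=0$. In that version $\hat Z_i=1$ and the draws are exact standard normal vectors.

**Proposition 2.3** *Suppose that Assumption 2.1 holds at $x$, or that the untilted version is used. Then, on an event of probability at least $1-\delta$,*

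$$\big|\log\hat p-\log\max\{p(x),q/2\}\big|\le a.$$

*If Assumptions 2.1 and 2.2 hold at $x$ and $\lambda$ is given by (7), then the event can be chosen so that, on it, the number of evaluations is at most*

$$e^{D^2/2}\operatorname{poly}\big(m,I,M,\beta,1/a,\log(1/\delta)\big).\tag{10}$$

*Proof* The draws can be coupled with exact ones so that all of them agree, except with probability $\sum_j\delta/(8j^2)\le\delta/4$. We therefore analyze exact draws.

An $\alpha$-strongly log-concave distribution satisfies the logarithmic Sobolev inequality with constant $\alpha$. Consequently [18], every $\Lambda$-Lipschitz function $W$ satisfies

$$\log E[e^{z(W-EW)}]\le\frac{\Lambda^2z^2}{2\alpha}\quad(z\in\mathbb R),\qquad\operatorname{Var}W\le\frac{\Lambda^2}{\alpha}.\tag{11}$$

For $W_i$ under $\pi_{i,t}$ we take $\Lambda=\beta M$ and $\alpha=\beta^{-2}$, so that $\Lambda^2/\alpha=V$.

Let $\mu(t)=\int W_i\,d\pi_{i,t}$. Differentiation under the integral sign gives $-\log Z_i=\int_0^1\mu(t)dt$ and $|\mu'(t)|=\operatorname{Var}_{\pi_{i,t}}W_i\le V$. Hence $-\log\hat Z_i$ has bias at most $V/N\le a/4$. By (11), it deviates from its mean by more than $a/4$ with probability at most $2e^{-Na^2/(32V)}\le\delta/(4I)$. Thus, except with probability $\delta/4$, we have $|\log(\hat Z_i/Z_i)|\le a/2$ for all $i$. This is trivially true in the untilted version.

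Condition on such values $\hat Z_i$, and let $\sigma$ be the probability of a hit. By (8), $e^{-a/2}p(x)\le\hat Z\sigma\le e^{a/2}p(x)$. If $\sigma=0$, then the output is exact. Otherwise put $s=a/2$. Binomial Chernoff bounds give

$$\Pr[\tau\sigma<Te^{-s}]\le e^{-T(s-1+e^{-s})},\qquad\Pr[\tau\sigma>Te^{s}]\le e^{-T(e^s-1-s)}.$$

Each bound is at most $e^{-Ta^2/12}\le\delta/8$. Outside these two events, $\hat ZT/\tau$ is within a factor $e^a$ of $p(x)$. Taking maxima with $q/2$ proves the first assertion.

Step 2 performs at most $1+T\hat Z/\hat p$ trials. On the event just described, (9) bounds this number by $1+90\,TI\beta e^{D^2/2}$. Step 1 uses $IN$ draws. Since $D\le\beta$, Proposition 7.1 bounds the total number of sampler steps by some $N'$ of the form (10). Except with probability $\delta/4$, none of the first $N'$ steps needs more than $\lceil e^2\log(4N'/\delta)\rceil$ attempts. The exceptional probabilities sum to at most $\delta$. □

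## 3 Algorithm Model

When $q$ is small, the probability constraint has to be measured on a relative scale. We replace it by the equivalent constraint

$$f_0(x)=\log\big(\max\{p(x),q/2\}/q\big)\le0.$$

With $\psi=\max_{0\le j\le J}f_j$, we use the phase I–phase II improvement function [21]

$$F(x,y)=\max\{c(y)-c(x),\ \psi(y)\}-\psi(x)_+.$$

Note that $F(x,x)=0$. In this section and the next, $S$ is an open set on which $p$ is locally Lipschitz. We write $B(x,r)$ for a closed ball and put $S'=\{x\mid B(x,1)\subset S\}$.

Let $\partial$ denote Clarke's generalized gradient [22]. Let $\mathcal G(x)$ be the convex hull of the sets $\partial f_j(x)$ with $f_j(x)=\psi(x)_+$, together with $\nabla c(x)$ if $\psi(x)\le0$. We call $x$ *stationary* if $0\in\mathcal G(x)$. If $x$ is feasible and $p$ is continuously differentiable, this is exactly the F. John condition used in [1]. At an infeasible point it expresses stationarity of the constraint violation, as in [1], but with $p$ on the logarithmic scale.

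Following Goldstein [23], and Grimmer and Jia [24] for constrained problems, we define

$$\mathcal G_\epsilon(x)=\operatorname{conv}\bigcup_{y\in B(x,\epsilon)}\partial_yF(x,y),\qquad\theta_\epsilon(x)=-\operatorname{dist}(0,\mathcal G_\epsilon(x)).$$

The set $\mathcal G_\epsilon(x)$ is compact and convex. We call $x$ *$\epsilon$-stationary* if $\theta_\epsilon(x)\ge-\epsilon$.

**Lemma 3.1** *If $\hat x\in S$ is not stationary, then there is $\sigma>0$ such that $\theta_\epsilon(x)\le-\sigma$ for all $x\in B(\hat x,\sigma)$ and $\epsilon\in(0,\sigma]$.*

*Proof* The function $F$ is a maximum of $J+2$ continuous terms. Near $(\hat x,\hat x)$, only the terms that attain the maximum at $(\hat x,\hat x)$ can attain it. Let $\sigma'=\operatorname{dist}(0,\mathcal G(\hat x))/2>0$. By Clarke's rule for maxima and upper semicontinuity, $\partial_yF(x,y)$ lies in the convex set $\mathcal G(\hat x)+B(0,\sigma')$ for all $x,y$ near $\hat x$. Any sufficiently small $\sigma\le\sigma'$ has the stated property. □

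The model below calls a randomized algorithm map $A(x,\epsilon,\delta)$. Using fresh randomness, the map returns a point $y\in B(x,\epsilon)$ and a number $\hat F$. The precision adjustment follows the pattern of [1, 21].

**Algorithm Model for Solving (P)**

*Parameter* $\delta\in(0,1)$.

*Data* $x_0\in\mathbb R^n$.

*Step 0* Set $l=0$ and $\epsilon_0=1$.

*Step 1* Compute $(y,\hat F)=A(x_l,\epsilon_l,\delta_l)$, where $\delta_l=\delta/(2(l+1)^2)$.

*Step 2* If $\hat F\le-\epsilon_l^2/8$, accept: set $x_{l+1}=y$ and $\epsilon_{l+1}=\epsilon_l$. Otherwise reject: set $x_{l+1}=x_l$ and $\epsilon_{l+1}=\epsilon_l/2$. Increase $l$ by one and return to Step 1.

**Assumption 3.1** For all $x\in S'$ and $\epsilon,\delta\in(0,1]$, the call $A(x,\epsilon,\delta)$ is *successful* with probability at least $1-\delta$. This means that:

(i) $|\hat F-F(x,y)|\le\epsilon^2/16$.

(ii) If $c,f_0,\dots,f_J$ are $(1/\epsilon)$-Lipschitz on $B(x,\epsilon)$, then $F(x,y)\le\epsilon\,\theta_\epsilon(x)/2+\epsilon^2/4$.

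The next assumption is needed only for the finite-time bound.

**Assumption 3.2** The functions $c,f_0,\dots,f_J$ are $L$-Lipschitz on $S$ for some $L\ge1$. The level set $\{x\mid\psi(x)\le\psi(x_0)_+\}$ lies in $S'$. There is $c_*\in\mathbb R$ with $c\ge c_*$ on the feasible set.

We put $\Delta=1+\psi(x_0)_++(c(x_0)-c_*)_+$.

**Theorem 3.1** *Suppose that Assumption 3.1 holds.*

(i) *Almost surely, if $\{x_l\}$ stays in a compact subset of $S'$, then all its accumulation points are stationary.*

(ii) *If Assumption 3.2 also holds, then the following is true with probability at least $1-\delta$. Every iterate after a feasible one is feasible. For each $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon\le1/L$, a rejection with $\epsilon_l=\epsilon$ occurs at some $l\le300\Delta\epsilon^{-5}$, and that iterate $x_l$ is $\epsilon$-stationary.*

*Proof* Consider a successful call. If the step is accepted, then

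$$F(x_l,x_{l+1})\le-\epsilon_l^2/16.\tag{12}$$

From an infeasible point, $\psi$ therefore decreases by at least $|F(x_l,x_{l+1})|$. From a feasible point, $c$ decreases by at least this amount and feasibility is preserved. If the step is rejected and the Lipschitz condition in Assumption 3.1(ii) holds, then $-3\epsilon_l^2/16<\epsilon_l\theta_{\epsilon_l}(x_l)/2+\epsilon_l^2/4$. Hence

$$\theta_{\epsilon_l}(x_l)>-\epsilon_l.\tag{13}$$

First consider (i). By the Borel–Cantelli lemma, almost surely only finitely many calls at points of $S'$ are unsuccessful. Suppose that the iterates stay in a compact subset of $S'$. They are then eventually all feasible or eventually all infeasible. Put $v=c$ in the first case and $v=\psi$ in the second. The sequence $v(x_l)$ is bounded and eventually nonincreasing. By (12), there are infinitely many rejections, so $\epsilon_l\to0$. By compactness, the Lipschitz condition in Assumption 3.1(ii) holds for all large $l$.

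Suppose that an accumulation point $\hat x$ is not stationary, and take $\sigma$ from Lemma 3.1. If $l$ is large and $x_l\in B(\hat x,\sigma)$, then (13) fails, so the step is accepted. Moreover,

$$v(x_{l+1})-v(x_l)\le-\sigma\epsilon_l/4\le-\sigma\|x_{l+1}-x_l\|/4.$$

Because rejections recur, the iterates travel infinitely often from $B(\hat x,\sigma/2)$ to the complement of $B(\hat x,\sigma)$. Each such passage lowers $v$ by at least $\sigma^2/8$. This contradicts boundedness.

Now consider (ii). Up to the first unsuccessful call, the iterates remain in the level set of Assumption 3.2. Hence all calls are successful with probability at least $1-\sum_l\delta_l\ge1-\delta$. On this event, we count the iterations with $\epsilon_l\ge\epsilon$.

By (12), at most $16\Delta\epsilon^{-2}$ accepted steps start at infeasible points. Each of them raises $c$ by at most $L\le1/\epsilon$. Therefore at most $16(\Delta+16\Delta\epsilon^{-3})\epsilon^{-2}$ accepted steps start at feasible points. There are at most $1+\log_2(1/\epsilon)$ rejections. The total is below $300\Delta\epsilon^{-5}$, and (13) completes the proof. □

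## 4 Implementation

Our algorithm map adapts the online learning construction of Cutkosky, Mehta and Orabona [25], in the derivative-free form of Kornowski and Shamir [26], to inexact function values. Given $(x,\epsilon,\delta)$, put $H=F(x,\cdot)$ and

$$r=\frac{\epsilon^3}{32},\qquad a=\frac{\epsilon r}{64n},\qquad C=\frac{2n}{\epsilon},\qquad R=\Big\lceil\frac{2048\,nC^2}{\epsilon^2}\log\frac{4(n+1)}{\delta}\Big\rceil.$$

Let $\hat H(y)$ be obtained from $H(y)$ by replacing $p(x)$ and $p(y)$ with fresh outputs of the estimator, run with accuracy $a/2$ and error probability $\delta/(12R)$.

Start from $d_1=0$. For $j=1,\dots,R$, draw $s_j$ uniformly from $[0,1]$ and $w_j$ uniformly from the unit sphere of $\mathbb R^n$, independently. Then compute

$$z_j=x+\frac{\epsilon s_j}2d_j,\qquad\hat\zeta_j=\frac nr\big(\hat H(z_j+rw_j)-\hat H(z_j)\big)w_j,\qquad d_{j+1}=\Pi\Big(d_j-\frac{\hat\zeta_j}{C\sqrt R}\Big),$$

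where $\Pi$ is the projection onto $B(0,1)$. Finally, compute $\hat H(y_j)$ at the points $y_j=x+\epsilon d_j/2$, $j=1,\dots,R$. The map returns a point $y_j$ with the smallest estimate, and returns that estimate as $\hat F$.

**Proposition 4.1** *Suppose that Assumption 2.1 holds on $S$, or that the untilted estimator is used. Then this map satisfies Assumption 3.1.*

*Proof* The map calls the estimator $6R$ times, always at points of $B(x,\epsilon)$. With probability at least $1-\delta/2$, the event of Proposition 2.3 occurs in every call. All values $\hat H$ then have error at most $a$, which gives Assumption 3.1(i).

Suppose now that the Lipschitz condition in Assumption 3.1(ii) holds. Let $H_r(z)$ be the mean of $H$ over $B(z,r)$. For $z\in B(x,\epsilon/2)$ we have $|H_r(z)-H(z)|\le\epsilon^2/32$. The gradient $\nabla H_r(z)$ is the mean of $\nabla H$ over $B(z,r)$, so it belongs to $\mathcal G_\epsilon(x)$. By the divergence theorem, it also equals $(n/r)E[(H(z+rw)-H(z))w]$, with $w$ uniform on the sphere.

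Define $\zeta_j$ like $\hat\zeta_j$, with $H$ in place of $\hat H$. Let $\bar\zeta_j$ be its conditional mean given the previous rounds. Then $\|\zeta_j\|\le C/2$ and

$$\bar\zeta_j=\int_0^1\nabla H_r\Big(x+\frac{\epsilon s}2d_j\Big)ds\in\mathcal G_\epsilon(x),\qquad\frac\epsilon2\,\bar\zeta_j^Td_j=H_r(y_j)-H_r(x).\tag{14}$$

When the estimates are accurate, $\|\hat\zeta_j-\zeta_j\|\le2na/r=\epsilon/32$, and hence $\|\hat\zeta_j\|\le C$. For $d\in B(0,1)$, nonexpansiveness of $\Pi$ gives

$$\|d_{j+1}-d\|^2\le\|d_j-d\|^2-\frac{2\,\hat\zeta_j^T(d_j-d)}{C\sqrt R}+\frac1R.$$

Summing over $j$ and choosing the best $d$, we obtain

$$\frac1R\sum_j\hat\zeta_j^Td_j\le-\Big\|\frac1R\sum_j\hat\zeta_j\Big\|+\frac C{\sqrt R},\qquad\text{where }\frac C{\sqrt R}\le\frac\epsilon{32}.\tag{15}$$

The $n$ coordinates of $\zeta_j-\bar\zeta_j$ and the numbers $(\zeta_j-\bar\zeta_j)^Td_j$ are martingale differences bounded by $C$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, all $n+1$ averages have absolute value at most $\epsilon/(32\sqrt n)$. Replacing $\hat\zeta_j$ first by $\zeta_j$ and then by $\bar\zeta_j$ on both sides of (15) gives

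$$\frac1R\sum_j\bar\zeta_j^Td_j\le-\Big\|\frac1R\sum_j\bar\zeta_j\Big\|+\frac{5\epsilon}{32}\le\theta_\epsilon(x)+\frac{5\epsilon}{32}.$$

By (14) and $H(x)=0$, some $j$ satisfies $H(y_j)\le\epsilon\theta_\epsilon(x)/2+9\epsilon^2/64$. Selecting by estimated values adds at most $2a\le\epsilon^2/64$. This proves Assumption 3.1(ii). □

We can now state the main result.

**Theorem 4.1** *Let $p$ be locally Lipschitz on the open set $S$, and run the algorithm model with the map above.*

(i) *Suppose that Assumption 2.1 holds on $S$, or that the untilted estimator is used. Almost surely, if the iterates stay in a compact subset of $S'$, then all their accumulation points are stationary.*

(ii) *Suppose that Assumptions 2.1, 2.2 and 3.2 hold and that $\lambda$ is given by (7). Then the following is true with probability at least $1-\delta$. Every iterate after a feasible one is feasible. For each $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon\le1/L$, the algorithm identifies an $\epsilon$-stationary iterate within*

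$$e^{D^2/2}\operatorname{poly}\big(n,m,I,M,\beta,\Delta,1/\epsilon,\log(1/\delta)\big)\tag{16}$$

*evaluations. The first factor equals $q^{-(1-1/(\kappa\beta))_+^2}$, and it equals one if $\kappa\beta\le1$.*

*Proof* All assertions except (16) follow from Theorem 3.1 and Proposition 4.1. The success event in the proof of Proposition 4.1 includes the event of Proposition 2.3 for every call of the estimator. We may therefore include the bound (10) in the meaning of "successful" when applying Theorem 3.1(ii).

Up to the rejection at precision $\epsilon$, we have $l\le300\Delta\epsilon^{-5}$ and $\epsilon_l\ge\epsilon$. In these iterations, $R$, $1/a$ and $\log(12R/\delta_l)$ are bounded by $\operatorname{poly}(n,\Delta,1/\epsilon,\log(1/\delta))$. Summing (10) over all calls gives (16). □

The hypotheses of [1] make $p$ continuously differentiable, so part (i) with the untilted estimator covers every problem treated there. Qualitative convergence by smoothing is classical [27], and the contribution of the theorem lies in part (ii).

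The restriction $\epsilon\le1/L$ conceals no power of $1/q$ in the settings of Proposition 2.1. Under a Lipschitz condition on $g_k(\cdot,u)$, Proposition 7.2 (see Appendix) bounds the Lipschitz constant of $f_0$ by $8IM\beta(\beta+\sqrt m)$. Likewise, $f_0$ contributes at most $\beta^2/2$ to $\Delta$.

## 5 Worst-Case Examples

We show that the exponential factor in (16) cannot be avoided, even with one design variable and one performance function. Let $n=K=I=1$, $J=0$, $c(x)=x$ and $x_0=2\beta$. Write $u=(v,t)\in\mathbb R^d\times\mathbb R$, so that $m=d+1$, and let

$$g(x,u)=x-t-h(v),\qquad p(x)=E\big[\bar\Phi(x-h(v))\big].\tag{17}$$

We call such an instance *admissible* if:

- $h$ is continuously differentiable and nondecreasing along rays from the origin;
- $0\le h<\beta-2$ and $\|\nabla h\|\le M-1$;
- $h-\kappa\|\cdot\|^2/2$ is concave.

An admissible instance satisfies Assumption 2.1 and condition (a) of Proposition 2.1 on $S=\mathbb R$. By (6), $f_0$ has Lipschitz constant at most $b(q/2)\le\beta+1$. The point $x_0$ is feasible, and (5) shows that every feasible $x$ exceeds $\beta-2$. Thus Assumption 3.2 holds with $L=\beta+1$, $c_*=0$ and $\Delta=1+2\beta$, and Theorem 4.1(ii) applies. At feasible designs the safe domain is even star-shaped, since $g(x,0)>0$ and $u^T\nabla_ug\le-(x-h(v))<0$ wherever $g=0$.

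We allow a *query* to reveal $g$ and $\nabla g$, for all $x$, along an entire ray from the origin of $\mathbb R^m$. This includes ordinary evaluations and the root finding used in [1]. Fix $\epsilon\in(0,1/(2\beta)]$. A randomized algorithm *succeeds with $Q$ queries* if, on every admissible instance with the given $q,\kappa,m,M$, it has probability at least $2/3$ of returning a feasible $\epsilon$-stationary point within $Q$ queries.

**Theorem 5.1**

(i) *Let $D\ge10^3$, $M=2$ and $m=1+\lfloor D^2/10^5\rfloor$. Every algorithm that succeeds with $Q$ queries has $Q\ge\frac13\exp(D^2/10^6)$.*

(ii) *Fix the product $\kappa\beta>64$, and let $M=\sqrt{\kappa\beta}$ and $m=1+\lceil\kappa\beta^3/4\rceil$. For all sufficiently small $q$, every algorithm that succeeds with $Q$ queries has $Q\ge\frac13\,q^{-(1-8/\sqrt{\kappa\beta})^2}$.*

*Proof* We hide a perturbation in a random cone, a standard device in oracle lower bounds [28]. In both parts we may assume that $\beta\ge10^3$.

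Suppose that $x$ is feasible and $p(x)\le q/2$. Then $f_0(x)=-\log2<-(\beta+2)\epsilon$. Hence $F(x,y)=y-x$ on a neighborhood of $B(x,\epsilon)$, and $\theta_\epsilon(x)=-1$. Every correct output therefore satisfies

$$q/2<p(x)\le q.\tag{18}$$

In each part we construct a number $\vartheta\in(0,1/2]$, an admissible $h_0$, and an admissible $h_w$ for every unit vector $w\in\mathbb R^d$. Denote their failure probabilities by $p_0$ and $p_w$. They will have two properties:

(A) The values and gradients of $h_w$ and $h_0$ agree wherever $w^Tv\le\vartheta\|v\|$.

(B) If $q/2<p_0(x)\le q$, then $p_w(x)>q$.

Given these properties, run the algorithm on $h_0$, and choose $w$ uniformly and independently. By (A) and (4), the first $Q$ answers are also the answers for $h_w$, except with probability $Qe^{-d\vartheta^2/2}$. Hence, for some $w$, the run on $h_w$ returns a point that is correct for $h_0$ with probability at least $2/3-Qe^{-d\vartheta^2/2}$. By (18) and (B), such a point is infeasible for $h_w$. This probability is thus at most $1/3$, and so

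$$Q\ge\tfrac13e^{d\vartheta^2/2}.\tag{19}$$

Both constructions use the function

$$\omega(z)=\begin{cases}0,&z\le0,\\ z^2/2,&0\le z\le1,\\ 1-(2-z)^2/2,&1\le z\le2,\\ 1,&z\ge2.\end{cases}$$

It satisfies $0\le\omega'(z)\le\min\{1,z_+\}$ and, almost everywhere, $|\omega''|\le1$. The functions $\omega(\|v\|)$ and $\Omega_w(v)=\omega(w^Tv-\vartheta\|v\|)$ have Lipschitz gradients and are nondecreasing along rays. Their gradients have norm at most $1$ and $1+\vartheta$, respectively. Almost everywhere, the eigenvalues of their Hessians are at most $1$ and $(1+\vartheta)^2$, respectively. The last bound uses the concavity of $w^Tv-\vartheta\|v\|$.

First consider (i). We choose $h_0$ so that failures spread evenly over all directions of $v$, and we spend the remaining curvature on the perturbation. Put $\vartheta=1/2$, $r^2=D\beta/16$ and $\kappa_0=1/(\beta-D/2)\le2/\beta$. Define

$$h_0(v)=\kappa_0r^2\,\omega(\|v\|/r),\qquad h_w(v)=h_0(v)+\frac{D^2}{72\beta}\,\Omega_w(v/r).$$

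Then $0\le h_0\le h_w\le D/7$, and both gradients have norm at most $1/2+1/12$. The Hessian eigenvalues are at most

$$\kappa_0+\frac{D}{2\beta^2}\le\frac1{\beta-D}=\kappa.$$

Thus the instances are admissible, and (A) holds.

To prove (B), let $p_0(x)\le q$. Then $x>\beta-2$, so

$$x-h_0\ge x-h_w\ge1/\kappa_0\ge\beta/2.\tag{20}$$

Recall that $\varphi(z)/\bar\Phi(z)\ge z$. By (20), the function $s\mapsto e^{-s^2/2}\bar\Phi(x-\kappa_0s^2/2)$ has a nonnegative logarithmic derivative on $[0,r]$. In polar coordinates, the region $\|v\|<r/2$ therefore contributes no more to $p_0(x)$ than the region $r/2\le\|v\|\le r$. Consequently, the region $\|v\|\ge r/2$ contributes at least $p_0(x)/2$.

The cap of unit vectors $w'$ with $w^Tw'\ge3/4$ has Euclidean radius $1/\sqrt2$. At most $(1+2\sqrt2)^d\le4^d$ such caps are needed to cover the sphere, so each has measure at least $4^{-d}$. Since $h_0$ is radial, the region

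$$\big\{v\ \big|\ \|v\|\ge r/2,\ w^Tv\ge3\|v\|/4\big\}$$

contributes at least $4^{-d}p_0(x)/2$ to $p_0(x)$. In this region $\Omega_w(v/r)\ge\omega(1/8)=1/128$. By (20), we have there

$$\log\frac{\bar\Phi(x-h_w)}{\bar\Phi(x-h_0)}\ge\frac\beta2\cdot\frac{D^2}{72\cdot128\,\beta}\ge5d.$$

It follows that $p_w(x)\ge\frac12(e^5/4)^dp_0(x)\ge2p_0(x)$, which gives (B). Since $d/8\ge D^2/10^6$, part (i) follows from (19).

Now consider (ii). Put $\eta=2/\sqrt{\kappa\beta}<1/4$, so that $d=\lceil\beta^2/\eta^2\rceil$. Let $\vartheta=(1-4\eta)\beta/\sqrt d\le\eta$, and define

$$h_0=0,\qquad h_w(v)=(1-\eta)\beta\,\Omega_w\big(v/(\eta\beta)\big).$$

The gradient of $h_w$ has norm at most $1/\eta\le M-1$, and its Hessian eigenvalues are at most $4/(\eta^2\beta)=\kappa$. The instances are therefore admissible once $\eta\beta>2$, and (A) holds.

If $p_0(x)>q/2$, then $x<\beta$. Let $v_\perp$ be the component of $v$ orthogonal to $w$. Consider the three independent events

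$$t\ge\eta\beta,\qquad w^Tv\ge(1-\eta)\beta,\qquad\|v_\perp\|\le\sqrt d.$$

The last one has probability at least $1/2$. On their intersection,

$$w^Tv-\vartheta\|v\|\ge(1-\eta)^2\beta-(1-4\eta)\beta\ge2\eta\beta,$$

so $h_w(v)=(1-\eta)\beta$ and failure occurs. Hence, as $q\to0$,

$$p_w(x)\ge\tfrac12\,\bar\Phi(\eta\beta)\,\bar\Phi((1-\eta)\beta)=q^{\eta^2+(1-\eta)^2+o(1)}>q.$$

This is (B), and (19) gives $Q\ge\frac13q^{-(1-4\eta)^2}$. □

In part (i), the quantities $m$, $M$, $L$ and $\Delta$ are $O(\beta^2)$, and $1/\epsilon$ can be taken of order $\beta$. Let $\kappa$ depend on $q$, and let $q\to0$. Theorems 4.1 and 5.1 then show that the class of Theorem 4.1(ii) admits a polynomial bound on the number of evaluations if and only if

$$(\beta-1/\kappa)_+=O\big(\sqrt{\log\beta}\,\big).$$

For a fixed product $\kappa\beta$, this means precisely that $\kappa\beta\le1$. Part (ii) shows that the constant $1/2$ in the exponent of (16) cannot be lowered uniformly in $\kappa\beta$.

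## 6 Conclusions

We have strengthened almost sure convergence for problems with system failure probabilities to a bound on the work. For Gaussian uncertainty, under Assumptions 2.1, 2.2 and 3.2, an approximately stationary design can be found with work polynomial in the dimensions and in $\log(1/q)$ when $\kappa\beta\le1$. Beyond this threshold, the logarithm of the optimal work is of order $(\beta-1/\kappa)^2$, apart from logarithmic terms.

The results are theoretical. The polynomial in (16) has high degree, the lower bounds take effect only for extremely small $q$, and we report no computations. The exact constant in the exponent for a fixed $\kappa\beta>1$ remains open.

## Appendix

**Proposition 7.1** *Let $W$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $\pi\propto e^{-W}d\mathbb P$ be $\alpha$-strongly log-concave with $0<\alpha\le1$. For $\delta\in(0,1)$, a draw within total variation distance $\delta$ of $\pi$ can be produced in $O(m\Lambda^2\alpha^{-1}\log(2\Lambda/\delta))$ steps. Each step repeats an attempt that uses two values of $W$ and succeeds with probability at least $e^{-2}$.*

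*Proof* We use the proximal sampler of Lee, Shen and Tian [29]. Given a step size $h>0$ and a current point $u$, it draws $y$ from the normal distribution with mean $u$ and covariance $h\,\mathrm{Id}$. It then draws the next point $u'$ from the density proportional to $\pi(u')e^{-\|u'-y\|^2/(2h)}$.

Chen, Chewi, Salim and Wibisono [30] prove the following. If $\pi$ satisfies the logarithmic Sobolev inequality with constant $\alpha$, then the distribution $\mu_j$ after $j$ steps satisfies

$$\mathrm{KL}(\mu_j\|\pi)\le(1+\alpha h)^{-2j}\,\mathrm{KL}(\mu_0\|\pi).$$

Take $\mu_0=\mathbb P$ and $1/h=(m+1)\Lambda^2$. By (11), $\mathrm{KL}(\mathbb P\|\pi)=\log E_{\mathbb P}[e^{-(W-E_{\mathbb P}W)}]\le\Lambda^2/2$. Pinsker's inequality now gives the stated number of steps.

As is usual for this sampler, we make the second draw by rejection. Put $\bar y=y/(1+h)$. The vector $z=u'-\bar y$ must have density proportional to

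$$\exp\big(-W(\bar y+z)-(1+m\Lambda^2+\Lambda^2)\|z\|^2/2\big).$$

Propose a centered normal $z$ with covariance $(1+m\Lambda^2)^{-1}\mathrm{Id}$, and accept it with probability

$$\exp\big(W(\bar y)-W(\bar y+z)-1/2-\Lambda^2\|z\|^2/2\big).$$

Since $\Lambda\|z\|\le1/2+\Lambda^2\|z\|^2/2$, this number lies between $\exp(-1-\Lambda^2\|z\|^2)$ and $1$. Accepted points have the required density. By Jensen's inequality, the acceptance probability is at least $e^{-2}$. □

**Proposition 7.2** *Let $S$ be open and convex, and suppose that (a) or (b) of Proposition 2.1 holds at each $x\in S$. Suppose also that*

$$|g_k(x,u)-g_k(x',u)|\le M(1+\|u\|)\|x-x'\|$$

*for all $k$, all $u$ and all $x,x'\in S$. Then $f_0$ is Lipschitz on $S$ with constant $8IM\beta(\beta+\sqrt m)$.*

*Proof* For each $x\in S$ we have $\mathbb P[G(x,u)=0]=0$. Hence $p$ is continuous on $S$, by dominated convergence.

Fix $x$, use the notation from the proof of Proposition 2.1, and let $\sigma=M\|x'-x\|\le1/2$. A point $u$ that fails at $x'$ but not at $x$ lies in one of at most $I$ sets of the form

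$$\mathcal A=\{u\mid0<\rho-t\le\sigma(1+\|u\|)\}.$$

Put $r_0=2(\beta+\sqrt m)$. The part of $\mathcal A$ with $\|u\|\le r_0$ has probability at most $P(\sigma(1+r_0))-P(0)$.

For the remaining part, fix a line in case (a), or a ray in case (b), and let $u^*$ be its point with $t=\rho$. Any $u\in\mathcal A$ on it satisfies $\|u-u^*\|\le(1+\|u\|)/2$. Therefore $(1+\|u^*\|)/(1+\|u\|)\in[1/2,3/2]$. The section of $\mathcal A$ thus has length at most $2\sigma(1+\|u^*\|)$, which is at most $3\sigma(1+\|u\|)$ for each of its points $u$.

In case (a), $f(t)\le e^{\|v\|^2/4}e^{-\|u\|^2/4}$ and $E[e^{\|v\|^2/4}]\le2^{m/2}$. In case (b), the chi density is bounded by one, so $f(t)=2^{(m-1)/2}f(t/\sqrt2)e^{-t^2/4}\le2^{m/2}e^{-\|u\|^2/4}$. In both cases, the remaining part of $\mathcal A$ has probability at most

$$3\sigma\,2^{m/2}\sup_{s\ge r_0}(1+s)e^{-s^2/4}\le3\sigma\,2^{m/2}e^{-r_0^2/8}\le3\sigma q.$$

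Let $\tilde p=\max\{p(x),q/2\}$. We have $P(0)\le\tilde p$, and $zb(z)$ is increasing on $(0,q/2]$. Hence (6) gives $P'(0)\le\sqrt3\,\tilde p\,b(q/2)\le\sqrt3\,\tilde p\,(\beta+1)$. Since $f_0(x')-f_0(x)\le(p(x')-p(x))_+/\tilde p$, we conclude that

$$\limsup_{x'\to x}\frac{f_0(x')-f_0(x)}{\|x'-x\|}\le IM\big(\sqrt3(1+r_0)(\beta+1)+6\big)\le8IM\beta(\beta+\sqrt m).$$

A continuous function that satisfies this bound at every point of an open convex set is Lipschitz there with the same constant. □

## References

1. Royset, J.O., Polak, E.: Extensions of stochastic optimization results to problems with system failure probability functions. J. Optim. Theory Appl. **133**, 1–18 (2007)
2. van Ackooij, W., Henrion, R.: Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. SIAM J. Optim. **24**, 1864–1889 (2014)
3. van Ackooij, W., Pérez-Aros, P., Soto, C.: Probability functions generated by set-valued mappings: a study of first order information. arXiv:2304.09932 (2023)
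4. Wang, K., Stadler, G.: Infinite-dimensional spherical-radial decomposition for probabilistic functions, with application to constrained optimal control and Gaussian process regression. arXiv:2603.19907 (2026)
5. Kannan, R., Luedtke, J.: A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. arXiv:1812.07066 (2018)
6. Cui, Y., Liu, J., Pang, J.-S.: Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175 (2022)
7. Luo, F., Larson, J.: An empirical quantile estimation approach to nonlinear optimization problems with chance constraints. arXiv:2211.00675 (2022)
8. Nemirovski, A., Shapiro, A.: Scenario approximations of chance constraints. In: Calafiore, G., Dabbene, F. (eds.) Probabilistic and Randomized Methods for Design under Uncertainty. Springer, London (2006)
9. Tong, S., Subramanyam, A., Rao, V.: Optimization under rare chance constraints. SIAM J. Optim. **32**, 930–958 (2022)
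10. Owen, A.B., Maximov, Y., Chertkov, M.: Importance sampling the union of rare events with an application to power systems analysis. Electron. J. Stat. **13**, 231–254 (2019)
11. Misraji, M.A., Valdebenito, M.A., Jerez, D.J., Jensen, H.A., Beer, M., Faes, M.G.R.: First excursion probability sensitivity in stochastic linear dynamics by means of multidomain line sampling. Reliab. Eng. Syst. Saf., article 112389 (2026)
12. Lovász, L., Vempala, S.: Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In: IEEE Symposium on Foundations of Computer Science (2006)
13. Karp, R.M., Luby, M., Madras, N.: Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms **10**, 429–448 (1989)
14. Bringmann, K., Friedrich, T.: Approximating the volume of unions and intersections of high-dimensional geometric objects. Comput. Geom. **43**, 601–610 (2010)
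15. Sinha, A., O'Kelly, M., Tedrake, R., Duchi, J.: Neural bridge sampling for evaluating safety-critical autonomous systems. In: Advances in Neural Information Processing Systems 33 (2020)
16. Breitung, K.: Asymptotic approximations for multinormal integrals. J. Eng. Mech. **110**, 357–366 (1984)
17. Ball, K.: An elementary introduction to modern convex geometry. In: Levy, S. (ed.) Flavors of Geometry. Cambridge University Press, Cambridge (1997)
18. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)
19. Gelman, A., Meng, X.-L.: Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. Stat. Sci. **13**, 163–185 (1998)
20. Dagum, P., Karp, R., Luby, M., Ross, S.: An optimal algorithm for Monte Carlo estimation. SIAM J. Comput. **29**, 1484–1496 (2000)
21. Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer, New York (1997)
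22. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
23. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
24. Grimmer, B., Jia, Z.: Goldstein stationarity in Lipschitz constrained optimization. Optim. Lett. (2025)
25. Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: International Conference on Machine Learning (2023)
26. Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. J. Mach. Learn. Res. **25** (2024)
27. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
28. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
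29. Lee, Y.T., Shen, R., Tian, K.: Structured logconcave sampling with a restricted Gaussian oracle. In: Conference on Learning Theory (2021)
30. Chen, Y., Chewi, S., Salim, A., Wibisono, A.: Improved analysis for a proximal algorithm for sampling. In: Conference on Learning Theory (2022)
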